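# Private Targeting Raises Campaign Size to a Power: A Sharp Exponent for Audience Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask how many users an advertiser needs in order to repeat a non-private A/B test in a private advertising ecosystem. Hogan, Chator, Kaptchuk, Varia, and Devadas state that if targeting accuracy falls from $\alpha$ to $\alpha'$ and reports become $\epsilon$-differentially private, it suffices to multiply the number of users by $100\alpha/(\epsilon\alpha')$. We show that no constant factor suffices when the number of impressions per user is held fixed. For fixed $0<\alpha'<\alpha<1$, the loss is governed by the *exponent*

$$\Lambda=\frac{\alpha^2/(1-\alpha^2)}{\alpha'^2/(1-\alpha'^2)}.$$

Consider audience tests, which direct two equally engaging ads at two audiences. Among those where one user gives non-private advantage at least $\delta$, the worst-case private campaign size is $\delta^{-2\Lambda+o(1)}+\delta^{-\Lambda+o(1)}/\epsilon$. Among those where $n$ users suffice without privacy, it lies between $n^{\Lambda-o(1)}$ and $n^{2\Lambda+o(1)}$ for fixed $\epsilon$. For general two-ad tests, no campaign size need suffice. Our upper bound extends to them if the advertiser may swap the audiences at random and serve twice as many impressions.

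## 1 Introduction

Private advertising systems protect people in two places: they target ads less accurately, and they add noise to the metrics that advertisers receive. Advertisers still run A/B tests through these systems, and they can respond to a weaker signal by reaching more people. The required growth in campaign size is therefore a natural measure of what the protections achieve.

Hogan et al. [7] introduced this measure as part of an end-to-end model of advertising. Their main quantitative claim, which we call the *distinguishing lemma* [7, Section 5.2], starts from a test that has advantage $2/3$ with $n$ users in a non-private ecosystem. It asserts that the same test has advantage $8/15$ in a private ecosystem with

$$n'<\frac{100\,n}{\epsilon}\cdot\frac{\alpha}{\alpha'} \tag{1}$$

users. If this held, privatization would only change the price of market research by a fixed factor.

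**Repeated impressions.** A user who is served many impressions is measured many times. The ads on which they convert estimate their affinity for one audience over the other, at a resolution set by the targeting accuracy. Reaching more users reduces sampling error, but it does not sharpen any one user's measurement. To recover the finer structure of an audience, the advertiser has to undo a blur. We determine how costly this can be.

### 1.1 Our Contributions

Throughout, $0<\alpha'<\alpha<1$ are fixed.

- **A polynomial lower bound.** We construct audience tests that succeed with $n$ users in the non-private ecosystem and need $n^{\Lambda-o(1)}$ users when repeated in the private one, even with noiseless reports. They use Hamming closeness, the engagement formula of [7], $O(\log n)$ impressions per user, and $O(\log^2 n)$ features. For $\alpha=0.8$ and $\alpha'=0.4$, bound (1) promises $200n/\epsilon$ users, whereas $\Lambda=28/3$.

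- **A matching upper bound.** In every audience test, a per-user advantage of $\delta$ remains at least $\delta^{\Lambda}$ under private targeting, up to logarithmic factors. The bound does not depend on the number of impressions, the number of features, or the closeness measure. The exponent is optimal.

- **Bounds beyond audience tests.** A general A/B test can lose all of its signal, even with two features and one impression. A mirrored version with twice the impressions restores our upper bound. Conversely, suppose that engagement depends only weakly on ad content. Then an advertiser who adaptively redesigns a two-ad campaign and serves $c<\Lambda$ times as many impressions per user may still need $n^{\Lambda/c-o(1)}$ users.

## 2 Background on Campaign Size

### 2.1 The Distinguishing Lemma

The proof of (1) in [7, Appendix A] considers the probability $R_b(x)$ that a user from distribution $\mathcal D_b$ has features $x$ and converts on a given ad. It then compares Hellinger distances between $R_0$ and $R_1$, treated as functions of $x$. However, reports do not contain $x$. The advertiser sees probabilities summed over $x$, and differences between $\mathcal D_0$ and $\mathcal D_1$ can cancel in those sums. Our results measure how much more cancellation private targeting can cause.

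### 2.2 Related Work

The cost of differential privacy in testing between two *fixed* record distributions is well understood [1, 3, 4]. Here targeting changes the record distributions themselves. Later work on advertising studies attribute inference through interactive campaigns [10] and incrementality measurement under signal loss [14]. We know of no earlier correction to (1).

The closest mathematical work is on population recovery [6, 11, 13]. Polyanskiy, Suresh, and Wu [13] obtain a sharp, dimension-free exponent for recovering a distribution from erased samples. For bit-flip noise they obtain a rate that depends on the dimension and involves the same signal-to-noise ratio as ours. We follow their general approach of bounded estimators for upper bounds and complex-analytic hard pairs for lower bounds. Our problem instead compares two noisy views of a binomial mixture, and it has a dimension-free exponent under bit-flip noise.

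A ratio of variances appears as an exponent in the classical logarithmic convexity estimates for the backward heat equation [12]. That analogy motivated our result. Frequency truncation and oscillating hard instances are standard in deconvolution [5]. What is needed here is an $L^1$ bound for discrete noise whose variance depends on the user, with no loss in the number of impressions. Other related inequalities compare channels up to constant factors [2], or compare two distances between Gaussian mixtures at a single noise level [8].

## 3 Modeling an A/B Test

We use the two-ad setting in which [7] carries out its analysis and experiments.

**Targeting.** Users, ads, and audiences are vectors in $\{\pm1\}^\ell$, compared by a function $\mathit{close}$ with values in $[0,1]$. A test registers pairs $(\mathsf{aud}_A,\mathsf{ad}_A)$ and $(\mathsf{aud}_B,\mathsf{ad}_B)$. The *affinity* of user $x$ is

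$$\Delta(x)=\mathit{close}(\mathsf{aud}_A,x)-\mathit{close}(\mathsf{aud}_B,x).$$

Targeting is $a$-useful in the sense of [7] if $\Pr[A]-\Pr[B]\ge a\Delta(x)$, and likewise with $A$ and $B$ exchanged. Together these force equality. As in [7], one of the two ads is always served, so at *accuracy* $a$ we have $\Pr[A]=(1+a\Delta(x))/2$.

**Engagement.** User $x$ converts on the two ads with probabilities $p_A(x)$ and $p_B(x)$. Our upper bounds allow arbitrary $p_A$, $p_B$, and $\mathit{close}$. Our lower bounds use Hamming closeness and linear engagement:

$$\mathit{close}(w,x)=\tfrac12\big(1+\langle w,x\rangle/\ell\big),\qquad \Pr[x\text{ converts on }\mathsf{ad}]=p+\alpha_e\big(\mathit{close}(\mathsf{ad},x)-\tfrac12\big). \tag{2}$$

Here $0<p<1$ and $0<\alpha_e\le2\min(p,1-p)$. The choice $p=\alpha_e/2$ gives the formula in [7, Appendix A].

**Attribution.** Each conversion is credited to the impression that caused it. An impression has outcome $+1$ for a conversion on $A$, $-1$ for a conversion on $B$, and $0$ otherwise. Each user receives $m$ impressions, which are independent given $x$. We call $m$ the *exposure* and the $m$ outcomes the user's *record*.

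**Metrics.** Users are drawn independently, either all from $\mathcal D_0$ or all from $\mathcal D_1$. The advertiser's *advantage* is the difference between its acceptance probabilities in the two cases. We regard $m$, $\mathcal D_0$, and $\mathcal D_1$ as part of the test.

The non-private ecosystem has accuracy $\alpha$ and releases the records. In [7], an advertiser obtains equivalent information by requesting an exact report after each user. The private ecosystem has accuracy $\alpha'$ and releases any $\epsilon$-differentially private function of the records that the advertiser chooses. Here $0<\epsilon\le1$, and neighboring inputs differ in one record.

**Definition 3.1 (Audience Test).** A test is an *audience test* if $p_A=p_B$ on the supports of $\mathcal D_0$ and $\mathcal D_1$.

This includes showing the same creative to two audiences, one of the two designs in [7, Section 3.1]. The other design uses a single audience, so $\Delta=0$ and accuracy has no effect.

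**Definition 3.2 (Per-User Advantage).** We write $\delta_a$ for the total variation distance between the laws of one record under $\mathcal D_0$ and $\mathcal D_1$ at accuracy $a$.

**Definition 3.3 (Mirrored Test).** The *mirror* of a test has exposure $2m$. Before each impression, a fair coin decides whether the two audiences are swapped. The coins are included in the record.

## 4 The Price of Private Targeting

### 4.1 Formal Statement

Let $S(a)=a^2/(1-a^2)$, so that $\Lambda=S(\alpha)/S(\alpha')$. Let $N(\delta,\epsilon)$ be the number of users needed for advantage $2/3$ in the private ecosystem, maximized over all audience tests with $\delta_\alpha\ge\delta$. Below, $c_0>0$ depends only on $\alpha$ and $\alpha'$.

**Theorem 1.** *Fix $0<\alpha'<\alpha<1$.*

*(a) Every audience test with $\delta_\alpha\ge\delta>0$ has $\delta_{\alpha'}\ge c_0\big(\delta/\ln(2/\delta)\big)^\Lambda$.*

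*(b) Fix $1\le\Gamma<\Lambda$ and any $p,\alpha_e$ as in (2). For all sufficiently small $\delta$, there is an audience test of the form (2) with $\delta_\alpha\ge\delta$, $m=O(\log(1/\delta))$, and $\ell=O(\log^2(1/\delta))$, whose two distributions have the same support. Its private advantage with $n'$ users is at most*

$$\min\big\{\sqrt{n'}\,\delta^\Gamma,\ \epsilon n'\delta^\Gamma\big\}.$$

*The first bound holds even if all records are released.*

*Consequently, as $\delta\to0$ and uniformly in $\epsilon\in(0,1]$,*

$$N(\delta,\epsilon)=\delta^{-2\Lambda+o(1)}+\delta^{-\Lambda+o(1)}/\epsilon .$$

**Corollary 2.** *An audience test that has non-private advantage $2/3$ with $n$ users has private advantage $2/3$ with $\tilde O(n^{2\Lambda}+n^\Lambda/\epsilon)$ users. For every $\Gamma<\Lambda$ and all large $n$, some such test has private advantage below $1/2$ with at most $n^\Gamma$ users, under every reporting function.*

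Since $\Lambda>1$, this contradicts (1). The next theorem treats general tests and advertisers who change their campaigns.

**Theorem 3.** *Fix $0<\alpha'<\alpha<1$.*

*(a) There is a test of the form (2), with $\ell=2$, $m=1$, and fully supported distributions, for which $\delta_\alpha>0$ and $\delta_{\alpha'}=0$.*

*(b) If any two-ad test has $\delta_\alpha\ge\delta>0$, then its mirror has $\delta_{\alpha'}\ge c_0\big(\delta/\ln^3(2/\delta)\big)^\Lambda$.*

*(c) Fix an integer $1\le c<\Lambda$, a number $1\le\Gamma<\Lambda/c$, and $p\in(0,1)$. There is a constant $\alpha_e>0$ such that, for all sufficiently small $\delta$, some audience test of the form (2) has $\delta_\alpha\ge\delta$, $m=O(\log(1/\delta))$, $\ell=\mathrm{poly}(1/\delta)$, and the following property. Let an advertiser at accuracy $\alpha'$ see every outcome and choose two new audiences and two new ads before every impression. If it reaches at most $\delta^{-2\Gamma}/8$ users and serves each at most $cm$ impressions, its advantage is below $1/2$.*

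### 4.2 Two Lemmas

The lower bounds reduce to a problem about a single affinity $u\in[-1,1]$.

**Definition 4.1 (Probe).** A *probe* is a triple $q=(q_{+1},q_{-1},q_0)$ of real polynomials of degree at most two that sum to $1$ and are positive on $[-1,1]$. Applied to $u$, it returns outcome $o$ with probability $q_o(u)$. Its *information* is

$$I(q)=\max_{u\in[-1,1]}\sum_o\frac{q_o'(u)^2+(q_o'')^2/4}{q_o(u)}.$$

One impression of an audience test with accuracy $a$ and conversion rate $p$ is the probe

$$q^a=\big(p(1+au)/2,\ p(1-au)/2,\ 1-p\big),\qquad I(q^a)=pS(a).$$

**Lemma 4.** *Fix $\alpha,p\in(0,1)$, an integer $c\ge1$, $J>0$, and $1\le\Gamma<pS(\alpha)/(cJ)$. For all sufficiently small $\delta$, there are integers $m=O(\log(1/\delta))$ and $G=O(m^2)$, and fully supported distributions $\pi_0,\pi_1$ on $U=\{-1+2j/G:0\le j\le G\}$, with the following properties. Draw a single $u\sim\pi_b$.*

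1. *The two laws of $m$ applications of $q^\alpha$ to $u$ have total variation distance at least $\delta$.*
2. *For every deterministic adaptive strategy that applies at most $cm$ probes of information at most $J$, the transcript laws satisfy $\chi^2(P_0\|P_1)\le\delta^{2\Gamma}$.*

The upper bounds emulate a non-private statistic with a private one.

**Lemma 5.** *For each $k$ there is $C=C(k,\alpha,\alpha')$ with the following property. Partition $M$ coordinates into $k$ possibly empty blocks. For $t\in[-1,1]^k$, let $\mathbb E_t$ denote expectation over independent signs with mean $t_j$ in block $j$. For every $f:\{\pm1\}^M\to[-1,1]$ and $T\ge1$, there is $g:\{\pm1\}^M\to\mathbb R$ with*

$$\|g\|_\infty\le CT^ke^{(\Lambda-1)T}\qquad\text{and}\qquad\big|\mathbb E_{\alpha't}\,g-\mathbb E_{\alpha t}\,f\big|\le CT^ke^{-T}\ \text{ for all }t\in[-1,1]^k.$$

**Proof Sketch.** Full proofs are in Appendices A–C. For Lemma 5, we expand $f$ in frequencies and discard those that the non-private ecosystem already damps by $e^{-T}$. Each remaining frequency has an unbiased private estimator of size $O(e^{(\Lambda-1)T})$. A smooth cutoff lets us combine these estimators with no loss in $M$. For Lemma 4, we make $\pi_0-\pi_1$ oscillate near $u=1$, at a frequency that the non-private ecosystem damps by about $\delta$. Shifting a contour of integration then bounds what any sequence of weaker probes can detect.

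## 5 Reinterpreting the Protection

**Frequency caps affect leakage.** By Theorem 1(a), an audience test that leaks at accuracy $\alpha$ also leaks at accuracy $\alpha'$. The qualitative message of [7] thus survives for these tests. The cost of extracting the information, however, can depend strongly on exposure. In Theorem 3(c), capping exposure at $cm$ with $c<\Lambda$ keeps that cost polynomially larger, even against an adaptive advertiser.

**Targeting can dominate the noise in reports.** Up to $o(1)$ in the exponent, the term involving $\epsilon$ in Theorem 1 matters only when $\epsilon<\delta^\Lambda$.

**Limits of the results.** Our lower bounds are asymptotic and concern fine differences between audiences. They do not show that a given sensitive attribute is protected in a deployed system. Theorem 3(c) assumes small $\alpha_e$ because engagement offers a second way to measure affinity. Finally, our exponent is exact in terms of $\delta$. In terms of the non-private campaign size $n$, we only place it in $[\Lambda,2\Lambda]$.

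## 6 Conclusion

We have shown that, at fixed exposure, the cost of private targeting cannot be bounded by a constant factor in campaign size. For audience tests, the worst-case effect is to raise the per-user advantage to the power $\Lambda$, the ratio of the two ecosystems' signal-to-noise ratios.

## A Proof of Lemma 4

**Facts.** Write $\|Q\|$ for the maximum of $|Q|$ on $[-1,1]$. We use Markov's inequality $\|Q'\|\le d^2\|Q\|$ for real polynomials of degree at most $d$. We also use $\Pr[\mathrm{Bin}(m,p)\ge\lfloor mp\rfloor]\ge1/2$ [9].

**Notation.** Put $\beta=cJ/p$, so that $\alpha^2/\beta>\Gamma(1-\alpha^2)$. Choose $\eta\in(0,1/8]$ so that

$$\kappa:=1-\alpha^2(1-2\eta)^2\quad\text{satisfies}\quad\alpha^2/\beta>\Gamma\kappa. \tag{3}$$

Let $\theta>0$ be a small constant and $r$ a large integer, both chosen below. Set $m=\lceil r/p\rceil$, $d=2cm$, and $G=2d^2$. Every point of $[-1,1]$ is within $1/G$ of $U$, so Markov's inequality gives

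$$\|Q\|\le2\max_U|Q|\qquad\text{whenever }\deg Q\le d. \tag{4}$$

**The distributions.** Define

$$\psi(z)=\arctan(\alpha z\tan\theta),\qquad h(z)=\exp\Big(ir\psi(z)-\frac{r\alpha^2\theta^2}{2\beta\eta^2}(z-1+\eta)^2\Big).$$

For small $\theta$, both are analytic on $|z|\le2$, where $\psi(z)=\alpha\theta z+O(\theta^3)$. For real polynomials $Q$ of degree at most $d$, let

$$\mu(Q)=\int_{1-2\eta}^1Q(u)\operatorname{Re}h(u)\,du,\qquad\sigma(Q)=\mu(Q)-\mu(1)Q(1).$$

Since $|h|\le1$ on $[-1,1]$, inequality (4) gives $|\sigma(Q)|\le4\eta\|Q\|\le\max_U|Q|$. By the Hahn–Banach theorem, $\sigma$ is represented by signed weights on $U$ with $\sum_u|\sigma(u)|\le1$. The weights sum to zero because $\sigma$ vanishes on constants. With $\nu$ uniform on $U$, set

$$\pi_b=\frac{\nu+|\sigma|+(-1)^b\sigma}{Z},\qquad Z=1+\sum_u|\sigma(u)|\in[1,2].$$

These are probability distributions, with $\pi_b\ge\nu/2$ and $\pi_0-\pi_1=2\sigma/Z$.

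**Weak probes.** For a probe $q$, we have $q_o(u+iv)=q_o(u)-v^2q_o''/2+ivq_o'(u)$ and $\sum_oq_o''=0$. Hence, for $|u|,|v|\le1$,

$$\sum_o\frac{|q_o(u+iv)|^2}{q_o(u)}=1+\sum_o\frac{v^2q_o'(u)^2+v^4(q_o'')^2/4}{q_o(u)}\le1+I(q)v^2.$$

Fix a strategy, and let $L_\tau(u)$ be the probability of transcript $\tau$ given $u$. This is a polynomial of degree at most $d$ that is positive on $[-1,1]$. Induction on the depth of the strategy gives

$$\sum_\tau\frac{|L_\tau(u+iv)|^2}{L_\tau(u)}\le e^{cmJv^2}. \tag{5}$$

By (4) and $\pi_1\ge\nu/2$,

$$P_1(\tau)\ge\frac{L_\tau(u)}{4(G+1)}\qquad\text{for all }u\in[-1,1]. \tag{6}$$

Let $\mathcal C$ consist of the top and the two vertical sides of the rectangle with base $[1-2\eta,1]$ and height $\alpha\theta/\beta$. For small $\theta$, its length is at most $1$. Since $cmJ\le\beta r+cJ$, every $z=u+iv\in\mathcal C$ satisfies

$$\ln\big(|h(z)|^2e^{cmJv^2}\big)\le r\Big(\beta v^2-2\alpha\theta v-\frac{\alpha^2\theta^2(u-1+\eta)^2}{\beta\eta^2}+C\theta^3\Big)+cJ,$$

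where $C$ is independent of $r$ and $\theta$. On the top, the first two terms in parentheses sum to $-\alpha^2\theta^2/\beta$. On the vertical sides, their sum is nonpositive and the third term equals $-\alpha^2\theta^2/\beta$. Therefore, on all of $\mathcal C$,

$$|h(z)|^2e^{cmJv^2}\le R^2,\qquad\text{where }R=e^{cJ/2-\lambda_2r}\text{ and }\lambda_2=\tfrac12\big(\alpha^2\theta^2/\beta-C\theta^3\big). \tag{7}$$

Cauchy's theorem and the Cauchy–Schwarz inequality give $\mu(Q)^2\le\int_{\mathcal C}|Q|^2|h|^2\,|dz|$. In particular, $|\mu(1)|\le R$. By (5)–(7), both

$$\sum_\tau\frac{\mu(L_\tau)^2}{P_1(\tau)}\qquad\text{and}\qquad\sum_\tau\frac{\mu(1)^2L_\tau(1)^2}{P_1(\tau)}$$

are at most $4(G+1)R^2$. Since $P_0(\tau)-P_1(\tau)=2\sigma(L_\tau)/Z$, we obtain

$$\chi^2(P_0\|P_1)\le64(G+1)R^2\le e^{-2\lambda_2r+O(\log r)}. \tag{8}$$

**The accurate probe.** Given $m$ outcomes of $q^\alpha$, let $f=0$ if fewer than $r$ are nonzero. Otherwise let $f=\cos(\theta Y)$, where $Y$ is the sum of the first $r$ nonzero outcomes. The second case has probability $\rho\ge1/2$, independently of $u$. Thus

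$$F(u):=\mathbb E[f\mid u]=\rho\operatorname{Re}(\cos\theta+i\alpha u\sin\theta)^r=\rho\big(1-(1-\alpha^2u^2)\sin^2\theta\big)^{r/2}\cos(r\psi(u)).$$

This polynomial has degree at most $r\le d$. It contains the same factor $\cos(r\psi)$ as $\operatorname{Re}h$, so the integrand of $\mu(F)$ is nonnegative.

For fixed $\theta$, the derivative $\psi'$ is bounded above and below by positive constants on $[-1,1]$. So within distance $O(1/r)$ of $1-\eta$ there is an interval of length $\Omega(1/r)$ on which $\cos^2(r\psi)\ge1/2$. On that interval $|h|\ge1/2$ for large $r$. It follows that

$$\mu(F)=\Omega\big(e^{-\lambda_1r}/r\big),\qquad\text{where }\lambda_1=-\tfrac12\ln(1-\kappa\theta^2)=\tfrac12\kappa\theta^2+O(\theta^4).$$

By (3), we can fix $\theta$ small enough that $\lambda_2>\Gamma\lambda_1\ge\lambda_1$. Then $|\mu(1)F(1)|\le R=o(\mu(F))$. Since $|f|\le1$, the total variation distance in part 1 is at least

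$$\sigma(F)/Z\ge e^{-\lambda_1r-O(\log r)}. \tag{9}$$

Finally, choose $\lambda\in(\lambda_1,\lambda_2/\Gamma)$ and $r=\lceil\ln(1/\delta)/\lambda\rceil$. For small $\delta$, the bound in (9) is at least $\delta$ and the bound in (8) is at most $\delta^{2\Gamma}$. ∎

## B Proof of Lemma 5

**Notation.** The case $M=0$ is trivial. Discarding empty blocks, assume that the block sizes $m_1,\dots,m_k$ are positive. Averaging $f$ over permutations within blocks preserves $\mathbb E_tf$. So we may take $f$ to be a function of the vector $K\in\mathbb Z^k$ that counts the $+1$'s in each block, extended by zero to impossible counts.

For a smooth function $H(\omega)=\sum_K\hat H(K)e^{i\langle K,\omega\rangle}$ on the torus $[-\pi,\pi]^k$, write

$$\|H\|_{\mathcal A}=\sum_K|\hat H(K)|,\qquad\langle f,H\rangle=\sum_Kf(K)\hat H(K).$$

Then $|\langle f,H\rangle|\le\|H\|_{\mathcal A}$. For $\xi\in\mathbb R^M$, define

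$$\Phi_\xi(\omega)=\prod_{j=1}^k\ \prod_{l\in\text{block }j}b_l(\omega_j),\qquad b_l(\omega_j)=\frac{1-\xi_l}2+\frac{1+\xi_l}2e^{i\omega_j}.$$

We identify $t$ with the vector that equals $t_j$ on block $j$. Then $\Phi_{\alpha t}$ is the characteristic function of $K$ under $\mathbb E_{\alpha t}$. Also, $\Phi_\xi$ is affine in each $\xi_l$. Writing $s$ for the vector of signs, we get

$$\mathbb E_{\alpha t}f=\langle f,\Phi_{\alpha t}\rangle,\qquad\mathbb E_{\alpha't}\,\Phi_{(\alpha/\alpha')s}=\Phi_{\alpha t}. \tag{10}$$

**The estimator.** Put $w_j=\frac12(1-\alpha^2)m_j\sin^2(\omega_j/2)$ and $W=\sum_jw_j$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

$$g(s)=\operatorname{Re}\big\langle f,\ \phi(W-T)\,\Phi_{(\alpha/\alpha')s}\big\rangle.$$

By (10), both conclusions of the lemma follow once we prove

$$\big\|\zeta(W-T)\,\Phi_\xi\big\|_{\mathcal A}\le CT^ke^{\gamma T} \tag{11}$$

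in the two cases

$$(\zeta,\xi,\gamma)=\big(\phi,\ (\alpha/\alpha')s,\ \Lambda-1\big)\qquad\text{and}\qquad(\zeta,\xi,\gamma)=\big(1-\phi,\ \alpha t,\ -1\big).$$

In both cases $\xi_l^2\le1+\gamma(1-\alpha^2)$ for all $l$. In the first, this is the identity $(\alpha/\alpha')^2=1+(\Lambda-1)(1-\alpha^2)$.

**Pointwise bounds.** For $l$ in block $j$,

$$|b_l|^2=1+(\xi_l^2-1)\sin^2(\omega_j/2)\le e^{2\gamma w_j/m_j}.$$

So the product over the block has modulus at most $e^{\gamma w_j}$. With one factor omitted it has modulus at most $2e^{\gamma w_j}$, because $w_j/m_j\le1/2$.

Writing $\rho_l=(1+\xi_l)/2$, direct differentiation gives

$$b_l'=i\rho_lb_l+i\rho_l(1-\rho_l)(e^{i\omega_j}-1).$$

Let $K_j^*$ be an integer nearest to the sum of the $\rho_l$ over block $j$, and let $h_j=e^{-iK_j^*\omega_j}\prod_lb_l$. Then $|h_j|\le e^{\gamma w_j}$, and the product rule gives

$$|h_j'|\le\big(\tfrac12+Cm_j|\sin(\omega_j/2)|\big)e^{\gamma w_j}\le C\sqrt{m_j(1+w_j)}\,e^{\gamma w_j}.$$

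We also have $|w_j'|\le\sqrt{m_jw_j}$.

Set $H=\zeta(W-T)\prod_jh_j$. Its Fourier coefficients are a translate of those of the function in (11), so it has the same norm. For $B\subseteq\{1,\dots,k\}$, let $\partial_B$ differentiate once in each variable of $B$. The bounds above give

$$|\partial_BH|\le C(1+W)^{k/2}e^{\gamma W}\prod_{j\in B}\sqrt{m_j}. \tag{12}$$

Moreover, $\partial_BH$ vanishes outside $\Omega$, where $\Omega=\{W\le T+1\}$ in the first case and $\Omega=\{W\ge T\}$ in the second.

**Summing the coefficients.** We use the standard Carlson–Beurling argument. Apply Cauchy–Schwarz with weights $\prod_j(1+K_j^2/m_j)$, whose reciprocals sum to at most $C\prod_j\sqrt{m_j}$. Parseval's identity and (12) then yield

$$\|H\|_{\mathcal A}^2\le C\prod_j\sqrt{m_j}\ \sum_B\frac{\|\partial_BH\|_2^2}{\prod_{j\in B}m_j}\le C\prod_j\sqrt{m_j}\int_\Omega(1+W)^ke^{2\gamma W}\,d\omega.$$

Since $|\sin(\omega_j/2)|\ge|\omega_j|/\pi$, the set $\{W\le L\}$ has volume at most $CL^{k/2}/\prod_j\sqrt{m_j}$. The block sizes therefore cancel.

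In the first case, we get $\|H\|_{\mathcal A}^2\le CT^{3k/2}e^{2\gamma T}$ directly. In the second, summing over the shells $T+j\le W<T+j+1$ gives

$$\|H\|_{\mathcal A}^2\le C\sum_{j\ge0}(T+j+2)^{3k/2}e^{-2(T+j)}\le CT^{3k/2}e^{-2T}.$$

This proves (11). ∎

## C Proofs of Theorem 1, Corollary 2, and Theorem 3

We use the following standard fact (compare [1, 4]).

**Fact 1.** *Suppose the per-user advantage is $\delta>0$. Then $n$ users give advantage at most $n\delta$, and at most $\epsilon n\delta$ under $\epsilon$-differential privacy. Advantage $2/3$ is attainable with $O(\delta^{-2})$ users, and with $O(\delta^{-2}+1/(\epsilon\delta))$ users under $\epsilon$-differential privacy.*

*Proof.* Change the distribution of one user at a time. As a function of that user's record, the acceptance probability varies by at most $1$, or by at most $1-e^{-\epsilon}\le\epsilon$ under privacy. For attainability, count the records in a set that attains the total variation distance. Add Laplace noise of scale $1/\epsilon$ if required, and apply Chebyshev's inequality. ∎

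### C.1 Upper Bounds

Suppose that a record consists of a *pattern* and a list of signs, with two properties:

- Given $x$, the law of the pattern does not depend on the accuracy $a$.
- Given $x$ and the pattern, the signs are independent. They fall into $k$ blocks determined by the pattern, and have mean $a\,t_j(x)$ in block $j$, where $|t_j(x)|\le1$.

If $\delta_\alpha\ge\delta$, some statistic $f$ with $|f|\le1$ has expectations under $\mathcal D_0$ and $\mathcal D_1$ that differ by at least $2\delta$. Apply Lemma 5 to each pattern with $e^T=C'\delta^{-1}\ln^k(2/\delta)$. For a large constant $C'$, the error is at most $\delta/2$. The private expectations of the resulting statistic $g$ then differ by at least $\delta$. Therefore

$$\delta_{\alpha'}\ge\frac{\delta}{2\|g\|_\infty}\ge c_0\Big(\frac{\delta}{\ln^k(2/\delta)}\Big)^\Lambda. \tag{13}$$

**Theorem 1(a).** Let the pattern be the set of converting impressions, and let the signs be their outcomes. Since $p_A=p_B$, both properties hold with $k=1$ and $t_1=\Delta$. ∎

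**Theorem 3(b).** With probability at least $1/2$, independently of the user, at least $m$ impressions of the mirror are unswapped. The first $m$ of them reproduce the original record. So the mirror has $\delta_\alpha\ge\delta/2$.

Let the coin be $s=+1$ for an unswapped impression and $s=-1$ otherwise. Let $V_A$ and $V_B$ be the outcome laws for user $x$ when ad $A$ or ad $B$ is served. Then

$$\Pr[o,s\mid x]=\frac{V_A(o)+V_B(o)}2\cdot\frac{1+s\,a\,t_o(x)}2,\qquad t_o(x)=\Delta(x)\,\frac{V_A(o)-V_B(o)}{V_A(o)+V_B(o)},$$

with $0/0=0$. Take the outcomes as the pattern and the *coins* as the signs, grouped by outcome. Now apply (13) with $k=3$. ∎

### C.2 Lower Bounds

**Realizing the hard pair.** Take $\pi_0,\pi_1$ from Lemma 4, and let $\ell$ be a multiple of $2G$. To sample from $\mathcal D_b$, draw $u\sim\pi_b$, draw $y\in\{\pm1\}^{\ell/2}$ uniformly among the vectors with mean $u$, and output $x=(y,y)$. The two distributions have the same support.

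With $\mathbf 1$ the all-ones vector of length $\ell/2$, use the audiences $\pm(\mathbf 1,\mathbf 1)$ and the ads $\pm(\mathbf 1,-\mathbf 1)$. Under (2), we have $\Delta(x)=u$, and both ads have closeness $1/2$ to $x$. This is an audience test whose impressions at accuracy $a$ are exactly the probe $q^a$. By part 1 of Lemma 4, $\delta_\alpha\ge\delta$.

**Theorem 1(b).** Take $c=1$, $J=pS(\alpha')$, and $\ell=2G$. The private record laws have $\mathrm{KL}\le\chi^2\le\delta^{2\Gamma}$. By Pinsker's inequality, $n'$ records give advantage at most $\sqrt{n'}\,\delta^\Gamma$. In particular $\delta_{\alpha'}\le\delta^\Gamma$, so Fact 1 gives the second bound.

Thus $N(\delta,\epsilon)=\Omega(\delta^{-2\Gamma}+\delta^{-\Gamma}/\epsilon)$ for every $\Gamma<\Lambda$. Part (a) and Fact 1 give the matching upper bound. ∎

**Corollary 2.** If $n$ users suffice without privacy, then $\delta_\alpha\ge2/(3n)$. Theorem 1(a) and Fact 1 give the upper bound. For the lower bound, apply Theorem 1(b) with an exponent in $(\max(\Gamma,1),\Lambda)$ and $\delta=C/\sqrt n$, where $C$ is large enough that $n$ users suffice by Fact 1. ∎

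**Theorem 3(a).** Take $\mathsf{aud}_A=\mathsf{ad}_A=(1,1)$, $\mathsf{aud}_B=\mathsf{ad}_B=(-1,1)$, and $p=\alpha_e/2$. At accuracy $a$, the outcome $\pm1$ has probability

$$\frac{\alpha_e}8\Big(2+\frac a2+x_2\pm\Big[(1+a)x_1+\frac a2x_1x_2\Big]\Big).$$

Let $\mathcal D_0$ be uniform, and let

$$\mathcal D_1(x)=\tfrac14+\tfrac1{24}\big(\alpha'x_1-2(1+\alpha')x_1x_2\big)>0.$$

Under $\mathcal D_1$, the means of $x_1$, $x_2$, and $x_1x_2$ are $\alpha'/6$, $0$, and $-(1+\alpha')/3$. Passing from $\mathcal D_0$ to $\mathcal D_1$ therefore changes the two conversion probabilities by $\pm\alpha_e(\alpha'-a)/48$. This vanishes at $a=\alpha'$ and is nonzero at $a=\alpha$. ∎

**Theorem 3(c).** Choose $J$ with $pS(\alpha')<J<pS(\alpha)/(c\Gamma)$, and realize the hard pair as above. Let $n'\le\delta^{-2\Gamma}/8$ be the number of users. We compare two games.

*$\mathcal G_0$ (Real execution).* This is the interaction described in the theorem.

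*$\mathcal G_1$ (Average the features).* Replace each value $\mathit{close}(w,x)$ by its expectation given $u$. This is $(1+\bar wu)/2$, where $\bar w$ is the mean of the entries of $w$.

Given $u$, the covariance matrix of $y$ has operator norm at most $2$. So $\mathit{close}(w,x)$ has variance $O(1/\ell)$ for every fixed $w$. In $\mathcal G_1$, the advertiser's choices are independent of the vectors $y$ given the affinities. The outcome probabilities are Lipschitz in the four closeness values. We can therefore couple the games, one impression at a time, so that they differ with probability $O(n'cm/\sqrt\ell)$. For a suitable $\ell=\mathrm{poly}(1/\delta)$, this is at most $1/16$ under either hypothesis.

In $\mathcal G_1$, each impression is a probe with

$$q_{\pm1}(u)=\tfrac12(1\pm\alpha't_0u)\big(p+\tfrac12\alpha_et_\pm u\big)\qquad\text{for some }t_0,t_+,t_-\in[-1,1].$$

Its information is continuous in $(\alpha_e,t_0,t_+,t_-)$ on the compact set where $0\le\alpha_e\le\min(p,1-p)$. At $\alpha_e=0$ it is at most $pS(\alpha')$. Hence, for a small constant $\alpha_e>0$, all of these probes have information at most $J$.

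Fix the advertiser's coins. The probability of a full transcript is $\prod_i\mathbb E_{\pi_b}[L_i(u)]$, where $L_i$ is the product of the outcome probabilities of the impressions served to user $i$. The KL divergence between the two transcript laws is thus a sum of expected log-likelihood ratios, one per user.

To bound the term for user $i$, condition on the affinities and outcome coins of all other users. The rest of the execution is then a deterministic adaptive strategy applied to user $i$, so Lemma 4 bounds the term by $\delta^{2\Gamma}$. By Pinsker's inequality, the advantage in $\mathcal G_1$ is at most $\sqrt{n'\delta^{2\Gamma}/2}\le1/4$. The advantage in $\mathcal G_0$ is therefore at most $1/4+2/16<1/2$. ∎
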